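\documentclass[12pt,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\title{A Short Proof of the Representation Theorem\\ for Preferred Histories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A ranking of histories defines an update operator: a sequence of observations
is sent to the endpoints of the best histories compatible with it. Berger,
Lehmann and Schlechta characterized these operators, for a finite set of
models and sequences of any fixed finite length. We give a short,
self-contained proof of their theorem. The ranking is given by a formula, and
a single minimal choice shows that it represents the operator. We also answer
a question they left open: their alternative conditions, which use unions of
two sets in place of patches, do not imply representability for three models
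and sequences of length three.
\end{abstract}

\section{Introduction}

\subsection{Overview}

We give in this article a short proof of the representation theorem for
iterated updates of Berger, Lehmann and Schlechta~\cite[Theorem~3.2]{BLS}.
A world passes through $n$ states, drawn from a finite set $X$ of models.
About the $i$th state, an agent learns only that it lies in a non-empty set
$A_i$. The histories compatible with this information form the product
$A_1\times\dots\times A_n$. The agent ranks histories by plausibility, keeps
the best ones in the product, and takes their endpoints as the candidates for
the present state. The theorem says, by three conditions, which operators
arise in this way.

The hard direction is completeness, i.e., the construction of a ranking from
an operator. The operator shows endpoints only, and the histories behind them
have to be found. Our argument is as follows. We fix a model $c$ and a best
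history. We shrink the first $n-1$ observations around this history as far as
we can without changing whether $c$ belongs to the result. The opposite corner
of the remaining product then carries a best history too, and both inclusions
required for representation follow from this.

The rest of this section discusses earlier work and fixes the notation.
Section~2 contains the theorem and its whole proof. Section~3 is not needed
for that proof. It shows by an example that the simpler conditions whose
sufficiency is left open in~\cite[Section~3.4]{BLS} are too weak.

\subsection{Earlier Work}

Reading preferences off a choice function, and imposing a condition on their
transitive closure, is a method of revealed preference theory, see
Richter~\cite{Richter}. Lehmann, Magidor and Schlechta~\cite{LMS} use
conditions of this kind for distance based revision, which corresponds to
$n=2$. The theorem for arbitrary $n$ is due to~\cite{BLS}, where the notion of
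a patch is introduced for this purpose. Gabbay and
Schlechta~\cite[Section~8.1.2]{GS} return to the problem under the name of
hidden dimensions, with the infinite case in view. The only earlier proof of
the theorem that we know is the original one.

The completeness proof of~\cite{BLS} has four stages. A relation on products
of sets is extended to a total preorder by~\cite[Lemma~2.1]{LMS}, and the
quotient gives every product a rank. A lemma~\cite[Lemma~3.2]{BLS} shows that
these ranks represent the operator in the last coordinate. An induction on the
size of the product, starting from this lemma, gives one inclusion. A second
induction gives the other.

We rank single histories only, by the standard device of counting
predecessors. The extension lemma, the ranks of products and the lemma on the
last coordinate are not needed for completeness. The two inductions are
replaced by one minimal choice, which treats membership and non-membership of
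$c$ alike. We keep two ideas from the inductions of~\cite{BLS}: taking the
patch from a tuple that differs from a given one wherever possible, and
comparing two histories through the product that this patch splits. Our
soundness argument is a condensed form of theirs.

\subsection{Basic Definitions and Notation}

Throughout, $X$ is a finite non-empty set and $n\ge 1$. A \emph{history} is an
element of $X^n$, and its \emph{endpoint} is its last coordinate. A \emph{box}
is a product of non-empty subsets of $X$. The $i$th factor of a box $A$ is
written $A_i$. Boxes in $X^n$ are denoted by $\sigma,\tau$, or by $A\cdot C$,
where $A$ is a box in $X^{n-1}$ and $C$ is the last factor. We identify a
point with the set containing just that point. An \emph{operator} $[\;]$
assigns a non-empty set $[\sigma]\subseteq X$ to each box $\sigma$ in $X^n$.

\begin{definition}
A \emph{ranking} is a function $r$ from $X^n$ to a totally ordered set. Put
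$r(\sigma)=\min_{h\in\sigma}r(h)$. A history $h\in\sigma$ is \emph{best} in
$\sigma$ iff $r(h)=r(\sigma)$, and $[\sigma]_r$ is the set of endpoints of the
best histories of $\sigma$. An operator is \emph{representable} iff it equals
$[\;]_r$ for some ranking $r$.
\end{definition}

As in~\cite[Definition~3.4]{BLS}, nothing more is required of the ranking.
The following is immediate, for boxes $\tau\subseteq\sigma$.

\begin{itemize}
\item[$(*)$] $r(\tau)\le r(\sigma)$ iff $\tau$ contains a best history of
$\sigma$. In that case the best histories of $\tau$ are exactly those of
$\sigma$ that lie in $\tau$, so $[\tau]_r\subseteq[\sigma]_r$.
\end{itemize}

\section{The Representation Theorem}

\subsection{Patches}

The difference of two boxes need not be a box, but it is a union of boxes.
We recall Definitions~3.7 and~3.8 of~\cite{BLS}.

\begin{definition}
Let $A'\subseteq A$ be boxes in $X^{n-1}$. The \emph{patch} $P(A',A)$ to $A$
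from $A'$ has one member for each $i$ with $A'_i\ne A_i$, namely the box
obtained from $A$ by replacing $A_i$ with $A_i\setminus A'_i$.
\end{definition}

The union of the members of $P(A',A)$ is $A\setminus A'$.

\begin{definition}
Given an operator, let $R$ be the relation on boxes in $X^n$ that holds in
exactly the following cases.
\begin{itemize}
\item[(R1)] $\sigma\mathrel{R}\tau$ if $\sigma\supseteq\tau$.
\item[(R2)] $A\cdot C'\mathrel{R}A\cdot C$ if $C'\subseteq C$ and
$[A\cdot C]\cap C'\ne\emptyset$.
\item[(R3)] $A'\cdot C\mathrel{R}A\cdot C$ if $A'\subsetneq A$ and at least
one of the following two inclusions fails:
\[
\bigcap_{B\in P(A',A)}[B\cdot C]\;\subseteq\;[A\cdot C]\;\subseteq
\bigcup_{B\in P(A',A)}[B\cdot C].
\]
\end{itemize}
We write $\preceq$ for the transitive closure of $R$.
\end{definition}

By (R1), $R$ is reflexive, so allowing $A'=A$ in (R3) would add nothing.

\subsection{The Theorem}

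\begin{theorem}[Berger, Lehmann, Schlechta]
\label{the:main}
Let $X$ be finite and $n\ge1$. An operator is representable iff the following
hold for all boxes:
\begin{itemize}
\item[\rm(C1)] $[A\cdot C]\subseteq C$.
\item[\rm(C2)] If $A'\subseteq A$, then
$[A\cdot C]\subseteq[A'\cdot C]\cup\bigcup_{B\in P(A',A)}[B\cdot C]$.
\item[\rm(C3)] If $\tau\subseteq\sigma$ and $\tau\preceq\sigma$, then
$[\tau]\subseteq[\sigma]$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Soundness.} Let $[\;]=[\;]_r$. Condition (C1) is clear. A best history
of $A\cdot C$ lies in $A'\cdot C$ or in some $B\cdot C$ with $B\in P(A',A)$,
and is best there. This gives (C2).

By $(*)$, (C3) follows once we know that $\tau\mathrel{R}\sigma$ implies
$r(\tau)\le r(\sigma)$. In case (R1) this is clear. In case (R2),
$A\cdot C'$ contains a best history of $A\cdot C$. In case (R3), so does
$A'\cdot C$. For otherwise every best history of $A\cdot C$ lies in some
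$B\cdot C$. By $(*)$, $[A\cdot C]$ is then the union of one or more of the
sets $[B\cdot C]$, and both inclusions in (R3) hold.

\medskip\noindent
\emph{Completeness.} Assume (C1)--(C3), and put
\[
r(h)=\bigl|\{g\in X^n : g\preceq h\}\bigr|.
\]
If $g\preceq h$, the set counted by $r(g)$ is included in the set counted by
$r(h)$, which contains $h$. If also $r(h)\le r(g)$, the two sets are equal.
Hence:
\begin{itemize}
\item[$(**)$] If $h$ is best in $\sigma$, $g\in\sigma$ and $g\preceq h$, then
$g$ is best in $\sigma$ and $h\preceq g$.
\end{itemize}

Fix a box $A\cdot C$ and $c\in X$. We show that $c\in[A\cdot C]$ iff
$c\in[A\cdot C]_r$. Choose a best history $h=a\cdot c_0$ of $A\cdot C$, with
$c_0=c$ if possible. Let $D$ be minimal under inclusion among the boxes with
$a\in D\subseteq A$ and
\begin{equation}
\label{eq:same}
c\in[D\cdot C]\iff c\in[A\cdot C].
\end{equation}
(The box $A$ is one of them.) Choose $b\in D$ with $b_i\ne a_i$ whenever
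$|D_i|>1$. Every member of $P(b,D)$ is a proper sub-box of $D$ that still
contains $a$. So, by minimality,
\begin{equation}
\label{eq:flip}
c\in[B\cdot C]\iff c\notin[D\cdot C]\qquad\text{for all }B\in P(b,D).
\end{equation}
Thus $b\cdot C\preceq D\cdot C$, by (R3) if $D\ne\{b\}$ and by reflexivity
otherwise. For each $e\in[b\cdot C]$ we have $e\in C$ by (C1), and (R2) and
(R1) supply the outer steps of
\[
b\cdot e\;\preceq\;b\cdot C\;\preceq\;D\cdot C\;\preceq\;h.
\]
By $(**)$, each such $b\cdot e$ is best in $A\cdot C$ and satisfies
$h\preceq b\cdot e$. Since $[b\cdot C]$ is not empty, we obtain
\begin{equation}
\label{eq:both}
[b\cdot C]\subseteq[A\cdot C]_r\qquad\text{and}\qquad h\preceq D\cdot C.
\end{equation}

Suppose $c\in[A\cdot C]$. By \eqref{eq:same} and \eqref{eq:flip}, $c$ lies in
$[D\cdot C]$ and in no $[B\cdot C]$ with $B\in P(b,D)$. So $c\in[b\cdot C]$ by
(C2), and $c\in[A\cdot C]_r$ by \eqref{eq:both}.

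Suppose $c\in[A\cdot C]_r$. Then $h$ ends in $c$, so $[h]=\{c\}$ by (C1).
As $h\in D\cdot C$, \eqref{eq:both} and (C3) give $c\in[D\cdot C]$, and
$c\in[A\cdot C]$ by \eqref{eq:same}.
\end{proof}

\section{Unions of Two Boxes are not Enough}

\subsection{The Question}

The patch $P(b,D)$ in our proof may have up to $n-1$ members. One may hope to
do with unions of just two boxes instead. For $n=3$, conditions of this form
are proposed in~\cite[Suggested Theorem~3.1 with Definition~3.6]{BLS}. We
restate them.

Call two boxes in $X^3$ \emph{$i$-neighbours} iff their factors agree except
possibly in coordinate $i$. Their union is then a box.

\begin{definition}
Given an operator with $n=3$, let $Q$ be the relation defined by the clauses
(R1), (R2) and, in place of (R3),
\begin{itemize}
\item[(Q3)] $\tau\mathrel{Q}\tau\cup\tau'$ if $\tau,\tau'$ are $1$- or
$2$-neighbours and $[\tau\cup\tau']\ne[\tau']$.
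\end{itemize}
Let $Q^\star$ be its transitive closure. The \emph{union conditions} are (C1)
and
\begin{itemize}
\item[(S2)] $[\tau\cup\tau']\subseteq[\tau]\cup[\tau']$ if $\tau,\tau'$ are
$1$- or $2$-neighbours,
\item[(S3)] $[\tau]\subseteq[\tau\cup\tau']$ if $\tau,\tau'$ are $1$-, $2$- or
$3$-neighbours and $\tau\mathrel{Q^\star}\tau'$.
\end{itemize}
\end{definition}

Berger, Lehmann and Schlechta report a computer enumeration showing that these
conditions imply representability when $|X|=2$. They expected this to fail in
general, and left the question open. One more model is enough to make it fail.

\subsection{A Counter-Example}

\begin{theorem}
\label{the:counter}
For $n=3$ and $|X|=3$, there is an operator that satisfies the union
conditions and is not representable.
\end{theorem}

\begin{proof}
Let $X=\{0,1,2\}$, $U=\{0,1\}$, $V=\{1,2\}$, $W=\{0,2\}$. We write boxes and
histories as words, so that $0UV=\{0\}\times U\times V$. Put $K=UUU$ and
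\[
r(h)=
\begin{cases}
0 & \text{for } h=200,\ 020,\ 012,\ 102,\\
2 & \text{for } h=111,\\
3 & \text{for } h=000,\ 010,\ 100,\ 002,\ 221,\ 222,\\
4 & \text{otherwise.}
\end{cases}
\]
We change $[\;]_r$ at one box: let $[K]=\{0\}$, and $[\sigma]=[\sigma]_r$ for
$\sigma\ne K$.

\medskip\noindent
\emph{The operator is not representable.} Clause (R3) gives
\[
\begin{array}{lll}
11V\preceq VVV, & \text{as } [2VV]=[V2V]=V, & [VVV]=\{1\};\\
22V\preceq WWV, & \text{as } [0WV]=[W0V]=\{2\}, & [WWV]=V;\\
00U\preceq K, & \text{as } [1UU]=[U1U]=\{1\}, & [K]=\{0\}.
\end{array}
\]
Moreover $[11V]=\{1\}$, $[00W]=W$ and $[00U]=\{0\}$. With (R1) and (R2) we get
\begin{align*}
111&\preceq 11V\preceq VVV\preceq 22V\preceq WWV\\
&\preceq 002\preceq 00W\preceq 000\preceq 00U\preceq K.
\end{align*}
But $111\in K$ and $[111]=\{1\}\not\subseteq[K]$. So (C3) fails, and by
Theorem~\ref{the:main} the operator is not representable.

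\medskip\noindent
\emph{The union conditions hold.} Condition (C1) is clear. Note that
\begin{equation}
\label{eq:zero}
[\tau]=\{0\}\quad\text{whenever } 000\in\tau\subseteq K.
\end{equation}
Indeed, either $\tau=K$, or $\tau$ omits $111$ and its best histories are
among $000$, $010$, $100$.

Let $L$ be the set of sub-boxes of $K$ that include $0U0$ or $U00$. In
particular, $K\in L$. Put $d(\sigma)=1$ for $\sigma\in L$, and
$d(\sigma)=r(\sigma)$ otherwise. A box outside $L$ that includes a member of
$L$ has $2$ in some factor. It therefore contains one of $200$, $020$, $012$,
$102$, and has rank $0$. On the other hand, $r\ge2$ on $K$. Hence
$\tau\subseteq\sigma$ implies $d(\sigma)\le d(\tau)$, and equality is
described as follows.
\begin{itemize}
\item[(a)] If $\sigma\notin L$, equality holds iff $\tau$ contains a best
history of $\sigma$. Then $\tau\notin L$, and by $(*)$, $[\tau]$ is the set of
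endpoints of the best histories of $\sigma$ lying in $\tau$.
\item[(b)] If $\sigma\in L$, equality holds iff $\tau\in L$. Then
$[\tau]=[\sigma]=\{0\}$ by \eqref{eq:zero}.
\end{itemize}
In particular,
\begin{equation}
\label{eq:level}
\tau\subseteq\sigma\ \text{ and }\ d(\tau)\le d(\sigma)
\quad\text{imply}\quad[\tau]\subseteq[\sigma].
\end{equation}

For (S2), let $\sigma=\tau\cup\tau'$. If $\sigma\notin L$, each best history of
$\sigma$ lies in $\tau$ or $\tau'$, and (a) applies. If $\sigma\in L$, one of
$\tau,\tau'$ contains $000$, and \eqref{eq:zero} applies.

Next we show that $\tau\mathrel{Q}\sigma$ implies $d(\tau)\le d(\sigma)$. We
have seen this for (R1), so consider (R2) and (Q3).

Let $\sigma\notin L$. By (a), it suffices that $\tau$ contain a best history
of $\sigma$. In case (R2) it clearly does. In case (Q3), $\tau'$ would
otherwise contain all of them, and (a) would give $[\tau']=[\sigma]$.

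Let $\sigma\in L$. It suffices that $\tau\in L$. In case (R2), $\tau$ arises
from $\sigma$ by shrinking the last factor to a set containing $0$, so
$\tau\in L$. In case (Q3), $\tau'$ has the same last factor as $\sigma$ and
$[\tau']\ne\{0\}$, so this factor is $U$. Further, $111\in\tau'$, since
otherwise $\tau'$ contains one of $000$, $010$, $100$ and has all its best
histories among these. Thus $\sigma=K$, and $\tau'$ is $1UU$ or $U1U$. Then
$\tau$ includes $0UU$ or $U0U$, and again $\tau\in L$.

For (S3), let $\tau\mathrel{Q^\star}\tau'$ be $i$-neighbours and
$\sigma=\tau\cup\tau'$. We may assume $[\tau]\ne[\sigma]$. If $i\le2$, then
$\tau'\mathrel{Q}\sigma$ by (Q3). If $i=3$, then $[\sigma]$ meets the last
factor of $\tau$ or of $\tau'$, so $\tau\mathrel{Q}\sigma$ or
$\tau'\mathrel{Q}\sigma$ by (R2). In all cases $\tau\mathrel{Q^\star}\sigma$.
Hence $d(\tau)\le d(\sigma)$, and \eqref{eq:level} gives
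$[\tau]\subseteq[\sigma]$.
\end{proof}

\section{Conclusion}

For a finite set of models and any fixed length, an operator that satisfies
the conditions of Berger, Lehmann and Schlechta is represented by the ranking
that counts the predecessors of each history. In Section~2 we verified this
with one minimal box and one patch, using each of (C2) and (C3) once. In
Section~3 we showed that the union conditions cannot take the place of the
patch conditions, already for three models and three observations.

\end{document}
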